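# A Leave-One-Out Proof of Nonuniform Sparse Recovery Over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a fixed sparse signal by $l_1$ minimization when sensors transmit intermittently over nonidentical Rayleigh fading channels. Wimalajeewa and Varshney stated a sufficient number of measurements for this problem and derived it from a singular value bound for heavy-tailed random matrices. We give an elementary, self-contained proof of their theorem that needs no singular value bound. Deleting one column at a time bounds the norm of the dual certificate in terms of itself. Recovery then follows from two estimates for a single column, each obtained from Markov's inequality. The proof retains the stated numerical constants and success probability, and it makes the unspecified absolute constant explicit.

## I. Introduction

Consider $N$ sensors whose readings form a $k$-sparse vector $\mathbf x$. In each of $M$ slots, a random subset of the sensors transmits over a shared fading channel, and a fusion center receives $\mathbf y=\mathbf B\mathbf x$. The matrix $\mathbf B$ is sparse, its entries have exponential tails, and its columns have different distributions. Yang et al. [2] studied uniform recovery in a related model. Wimalajeewa and Varshney [1, Theorem 1] gave a *nonuniform* guarantee, meaning one for a signal fixed in advance. That theorem is the subject of this paper.

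The argument in [1] follows Ayaz and Rauhut [3]. It takes the least squares dual certificate of Fuchs [4] and bounds its norm through the smallest singular value of the submatrix on the support. That singular value is estimated by a theorem from [5] which rests on the noncommutative Bernstein inequality. Two steps would need repair to complete this route. The theorem from [5] requires almost surely bounded rows, whereas the rows of $\mathbf B$ are unbounded. Also, the moment generating function bound in [1, Proposition 2] is obtained by dropping positive terms from a series.

Other approaches to non-Gaussian measurements include the golfing scheme [6], which also uses matrix concentration, and the small-ball method [7]–[9], which uses empirical processes. For dense matrices with identically distributed Laplace entries, the latter gives a better order of growth than the theorem considered here, with unspecified constants. The closest argument to ours is that of Candès and Recht [10]. For Gaussian matrices, they use rotation invariance to reduce the norm of the certificate to the distance from one column to the span of the others. For non-Gaussian matrices they return to singular values.

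Our main observation is that distances suffice even without rotation invariance. Let $\mathbf v$ be the certificate, $\mathbf b_j$ the $j$-th column, and $s_j$ the sign of $\mathbf x(j)$. Let $\mathbf v_j$ be the certificate computed without $\mathbf b_j$, and let $d_j$ be the distance from $\mathbf b_j$ to the span of the other columns in the support $\mathcal S$. Then

$$
\|\mathbf v\|_2^2=\sum_{j\in\mathcal S}\frac{1-s_j\langle\mathbf b_j,\mathbf v_j\rangle}{d_j^2},
\qquad \|\mathbf v_j\|_2\le\|\mathbf v\|_2 . \tag{1}
$$

Since $\mathbf v_j$ is independent of $\mathbf b_j$, the tail bound already needed for the columns outside the support also controls the numerators. Thus (1) becomes a quadratic inequality for $\|\mathbf v\|_2$.

The ingredients have precedents. The dual basis behind (1) also gives the negative second moment identity of Tao and Vu [11]. The numerators in (1) appear in the leave-one-out analysis of support vectors by Hsu, Muthukumar and Xu [12, Lemma 1]. Our distance estimate conditions on the variances of a Gaussian mixture, a standard device (see [13]), and reproves in one line a determinant inequality of Ball [14]. The contribution here is the use of (1) in place of a singular value estimate, and the resulting proof.

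Section II describes the model. Section III states the results, and Section IV concludes. The proofs are in the appendices and invoke none of the results cited above.

### A. Notation

The $i$-th entry of a vector $\mathbf u$ is $\mathbf u(i)$, and $\mathbf e_0,\mathbf e_1,\dots$ are the standard basis vectors. The submatrix of $\mathbf B$ with columns indexed by $\mathcal J$ is $\mathbf B_{\mathcal J}$, and $\mathbf s_{\mathcal J}=(s_j)_{j\in\mathcal J}$. A dagger denotes the Moore–Penrose pseudoinverse. Logarithms are natural.

## II. Problem Formulation

### A. Observation model

As in [1], the $M\times N$ matrix $\mathbf B$ has entries $\mathbf B_{ij}=\delta_{ij}h_{ij}a_{ij}$, with all factors independent. The variable $\delta_{ij}$ equals $1$ with probability $\gamma_j\in(0,1]$ and $0$ otherwise. The channel gain $h_{ij}$ is Rayleigh with $\mathbb E h_{ij}^2=2\nu_j^2>0$, and $a_{ij}\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$.

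Fix $\mathbf x\in\mathbb R^N$ with support $\mathcal S$ of size $k\ge1$. We say that $\mathbf x$ is *recovered* if it is the unique solution of

$$
\min_{\mathbf z}\|\mathbf z\|_1\quad\text{subject to}\quad\mathbf B\mathbf z=\mathbf B\mathbf x .
$$

### B. Statistics of $\mathbf B$

Put $\bar\sigma_j=\sigma_j\nu_j$ and $\eta_j=\gamma_j\bar\sigma_j^2$, and define

$$
\eta_{\min}=\min_j\eta_j,\qquad \eta_{\max}=\max_j\eta_j,\qquad
\kappa=\frac{\eta_{\max}}{\eta_{\min}},\qquad \rho=\max_j\bar\sigma_j .
$$

The parameter $\rho$ is called $\tilde\eta_{\max}$ in [1]. It satisfies $\eta_{\max}\le\rho^2$.

Write $\mathbf B_{ij}=\sqrt{w_{ij}}\,g_{ij}$, where $w_{ij}=\delta_{ij}\sigma_j^2h_{ij}^2$ and the $g_{ij}=a_{ij}/\sigma_j$ are standard Gaussian. With probability $\gamma_j$, the variable $w_{ij}$ is exponential with mean $2\bar\sigma_j^2$. Otherwise it is zero. Hence

$$
\mathbb E w_{ij}=2\eta_j,\qquad \mathbb E w_{ij}^2=8\eta_j\bar\sigma_j^2, \tag{2}
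$$

and, for $|t|<1/\bar\sigma_j$,

$$
\mathbb E e^{t\mathbf B_{ij}}=\mathbb E e^{t^2w_{ij}/2}
=1+\gamma_j\frac{\bar\sigma_j^2t^2}{1-\bar\sigma_j^2t^2}. \tag{3}
$$

## III. Nonuniform Recovery Guarantees

We use two statistical facts, each about a single column.

**Proposition 1 (Inner product with a fixed vector).** *For every $j$, every fixed $\mathbf u\in\mathbb R^M$, $T>0$ and $0<\lambda<1/\rho$,*

$$
\Pr\big(|\langle\mathbf b_j,\mathbf u\rangle|>T\|\mathbf u\|_2\big)
\le\frac{\eta_{\max}\lambda^2}{(1-\rho^2\lambda^2)(\cosh\lambda T-1)} .
$$

*Proof:* See Appendix A.

**Proposition 2 (Distance to a fixed subspace).** *Let $V\subset\mathbb R^M$ be a fixed subspace of codimension $m$, and let $0<D<a\le\sqrt{2m\eta_{\min}}$. For every $j$,*

$$
\Pr\big(\operatorname{dist}(\mathbf b_j,V)\le D\big)\le e^{-(a-D)^2/(6\rho^2)} .
$$

*Proof:* See Appendix B.

### A. A deterministic recovery condition

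Let $\mathbf v=(\mathbf B_{\mathcal S}^\dagger)^T\mathbf s_{\mathcal S}$, the vector called $\mathbf b_S$ in [1]. If $\mathbf B_{\mathcal S}$ has full column rank, then $\mathbf v$ is the unique vector in its column space with $\langle\mathbf b_j,\mathbf v\rangle=s_j$ for all $j\in\mathcal S$. For every index $j$, inside or outside $\mathcal S$, define

$$
\mathbf v_j=(\mathbf B_{\mathcal S\setminus\{j\}}^\dagger)^T\mathbf s_{\mathcal S\setminus\{j\}},\qquad
V_j=\operatorname{span}\{\mathbf b_i:i\in\mathcal S\setminus\{j\}\},\qquad
d_j=\operatorname{dist}(\mathbf b_j,V_j).
$$

If $\mathcal S\setminus\{j\}$ is empty, then $\mathbf v_j=\mathbf 0$ and $V_j=\{\mathbf 0\}$. Both $\mathbf v_j$ and $V_j$ depend only on the columns other than $\mathbf b_j$, and $\mathbf v_j=\mathbf v$ for $j\notin\mathcal S$.

**Proposition 3 (Recovery conditions).** *Each of the following implies that $\mathbf x$ is recovered.*

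*(i) (Fuchs [4]) $\mathbf B_{\mathcal S}$ has full column rank and $|\langle\mathbf b_l,\mathbf v\rangle|<1$ for all $l\notin\mathcal S$.*

*(ii) For some $T>0$,*

$$
d_j>\sqrt{2k}\,T\quad\text{for all } j\in\mathcal S, \tag{4}
$$

$$
|\langle\mathbf b_j,\mathbf v_j\rangle|\le T\|\mathbf v_j\|_2\quad\text{for all } j. \tag{5}
$$

*Proof:* See Appendix C.

### B. Recovery under independent fading

The following is [1, Theorem 1], with a value supplied for its absolute constant $c'$.

**Theorem 1.** *Let $0<\epsilon,\epsilon'<1$, and let $0<R\le1$ satisfy $\|\mathbf v\|_\infty/\|\mathbf v\|_2\le R$ almost surely. With $c'=10^{-5}$, put*

$$
L=\log(2N/\epsilon),\qquad Q=\sqrt{\frac{\log(k/\epsilon')}{2c'}},
$$

$$
M_1=2\kappa k\big(\sqrt{\kappa L}+Q\big)^2,\qquad
M_2=2\kappa k\Big(\frac{\rho RL}{\sqrt{\eta_{\min}}}+Q\Big)^2 .
$$

*If $M\ge\max\{M_1,M_2\}$, then $\mathbf x$ is recovered with probability exceeding $1-\max(\epsilon,\epsilon')$.*

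*Proof:* See Appendix E.

The substance of the proof is the following bound, which involves neither $R$ nor $\epsilon'$. It comes from a union bound over (4) and (5).

**Theorem 2.** *Let $0<\epsilon<1$ and $L=\log(2N/\epsilon)$. Then $\mathbf x$ is recovered with probability exceeding $1-\epsilon$ whenever*

$$
M\ge2k\Big(\frac{\rho L}{\sqrt{\eta_{\min}}}+21\sqrt\kappa\Big)^2 . \tag{6}
$$

*Proof:* See Appendix D.

### C. The role of $R$

Appendix E shows that the almost sure hypothesis of Theorem 1 forces $R=1$. The discussion following the theorem in [1] instead substitutes a typical value, $R=\mathcal O(\sqrt{k/M})$. The theorem does not extend to bounds $R$ that hold only with high probability, as the following example shows.

Fix $\epsilon$ and $\epsilon'$. Take $N=k=2$, $\gamma_0=\bar\sigma_0=1$, $\gamma_1=M^{-3/2}$ and $\bar\sigma_1=M^{3/4}$, and let $M\to\infty$. With probability tending to one, $\mathbf b_1=\mathbf 0$, so recovery fails and $\mathbf v=\pm\mathbf b_0/\|\mathbf b_0\|_2^2$. Since $\|\mathbf b_0\|_\infty$ has order $\log M$ and $\|\mathbf b_0\|_2$ has order $\sqrt M$, the bound $R=M^{-1/3}$ holds with probability tending to one. Yet this $R$ gives $\max\{M_1,M_2\}=\mathcal O(M^{5/6})$, which is eventually less than $M$.

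Likewise, the scaling $k\gamma^{-1/2}\log(2N/\epsilon)$ that [1, Corollary 1] obtains from this substitution cannot hold uniformly in a common transmission probability $\gamma$. For fixed $N$ and $\gamma=M^{-3/2}$ it is $\mathcal O(M^{3/4})$, while $\mathbf B=\mathbf 0$ with probability tending to one. We therefore prove Theorem 1 as stated and do not claim the scalings derived from the substitution.

## IV. Conclusion

We proved the nonuniform recovery theorem of [1] from one leave-one-out identity and two single-column estimates. The argument needs no matrix concentration, covering argument or truncation. Since Proposition 3 is deterministic, the same reduction applies to any measurement matrix with independent columns.

## Appendix A: Proof of Proposition 1

The case $\mathbf u=\mathbf 0$ is trivial, so assume $\|\mathbf u\|_2=1$. Put $z_i=\bar\sigma_j^2\lambda^2\mathbf u(i)^2$ and $z=\sum_iz_i=\bar\sigma_j^2\lambda^2<1$. By symmetry, independence and (3),

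$$
\mathbb E\cosh(\lambda\langle\mathbf b_j,\mathbf u\rangle)-1
=\prod_i\Big(1+\frac{\gamma_jz_i}{1-z_i}\Big)-1
\le\gamma_j\Big(\prod_i\frac1{1-z_i}-1\Big)
\le\frac{\gamma_jz}{1-z}.
$$

The first inequality follows by expanding the product and using $\gamma_j^n\le\gamma_j$ for $n\ge1$. The second uses $\prod_i(1-z_i)\ge1-z$. The last expression is at most $\eta_{\max}\lambda^2/(1-\rho^2\lambda^2)$, and Markov's inequality gives the claim. ∎

## Appendix B: Proof of Proposition 2

Write $d=\operatorname{dist}(\mathbf b_j,V)$ and $w_i=w_{ij}$, and let $\tau>0$. Given the $w_i$, the projection of $\mathbf b_j$ onto $V^\perp$ is a centered Gaussian vector of norm $d$. Choose an orthonormal basis $\mathbf u_1,\dots,\mathbf u_m$ of $V^\perp$ that diagonalizes its covariance. The coordinates in this basis are independent, with variances $\sum_i\mathbf u_r(i)^2w_i$. Concavity of the logarithm gives

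$$
\mathbb E\big[e^{-\tau d^2/2}\,\big|\,(w_i)\big]
=\prod_{r=1}^m\Big(1+\tau\sum_i\mathbf u_r(i)^2w_i\Big)^{-1/2}
\le\prod_i(1+\tau w_i)^{-p_i/2},
$$

where $p_i=\sum_r\mathbf u_r(i)^2$. The $p_i$ are the diagonal entries of the projector onto $V^\perp$, so they are nonrandom, lie in $[0,1]$ and sum to $m$. Let $w$ have the common law of the $w_i$. By independence and Jensen's inequality,

$$
\mathbb E e^{-\tau d^2/2}\le\big(\mathbb E(1+\tau w)^{-1/2}\big)^m. \tag{7}
$$

For $y\ge0$,

$$
1-(1+y)^{-1/2}=\frac{y}{1+y+\sqrt{1+y}}\ge\frac{2y}{4+3y}.
$$

The Cauchy–Schwarz inequality and (2) therefore give

$$
1-\mathbb E(1+\tau w)^{-1/2}
\ge\frac{2\tau(\mathbb Ew)^2}{\mathbb E[w(4+3\tau w)]}
=\frac{\tau\eta_j}{1+3\tau\bar\sigma_j^2}
\ge\frac{\tau\eta_{\min}}{1+3\tau\rho^2}.
$$

Insert this in (7), and use $1-y\le e^{-y}$ and $2m\eta_{\min}\ge a^2$. Markov's inequality yields

$$
\Pr(d\le D)\le\exp\Big[\frac\tau2\Big(D^2-\frac{a^2}{1+3\tau\rho^2}\Big)\Big].
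$$

Choosing $\tau$ so that $1+3\tau\rho^2=a/D$ makes the exponent $-(a-D)^2/(6\rho^2)$. ∎

## Appendix C: Proof of Proposition 3

(i) Let $\mathbf h\ne\mathbf 0$ satisfy $\mathbf B\mathbf h=\mathbf 0$. Since $\mathbf B_{\mathcal S}$ has full column rank, $\mathbf h$ has a nonzero entry outside $\mathcal S$. Using $\langle\mathbf B\mathbf h,\mathbf v\rangle=0$, we get

$$
\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1
\ge\sum_{j\in\mathcal S}s_j\mathbf h(j)+\sum_{l\notin\mathcal S}|\mathbf h(l)|
=\sum_{l\notin\mathcal S}\big(|\mathbf h(l)|-\langle\mathbf b_l,\mathbf v\rangle\mathbf h(l)\big)>0 .
$$

(ii) By (4), $\mathbf B_{\mathcal S}$ has full column rank. For $j\in\mathcal S$, let $\mathbf P_j$ be the orthogonal projector onto $V_j$. The vector $\mathbf P_j\mathbf v$ lies in $V_j$ and has inner product $s_i$ with each $\mathbf b_i$, $i\in\mathcal S\setminus\{j\}$. Hence $\mathbf P_j\mathbf v=\mathbf v_j$, and so $\|\mathbf v_j\|_2\le\|\mathbf v\|_2$.

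The residual $\mathbf r_j=\mathbf b_j-\mathbf P_j\mathbf b_j$ lies in the column space of $\mathbf B_{\mathcal S}$. Its inner product is $d_j^2$ with $\mathbf b_j$ and zero with the other columns of $\mathbf B_{\mathcal S}$. Thus

$$
\mathbf v=\sum_{j\in\mathcal S}\frac{s_j\mathbf r_j}{d_j^2},
\qquad
\langle\mathbf r_j,\mathbf v\rangle=s_j-\langle\mathbf b_j,\mathbf v_j\rangle .
$$

Taking the inner product of the first equation with $\mathbf v$ proves (1).

Put $y=T\|\mathbf v\|_2$. By (1), (5) and (4),

$$
y^2\le(1+y)\sum_{j\in\mathcal S}\frac{T^2}{d_j^2}<\frac{1+y}{2},
$$

which forces $y<1$. For $l\notin\mathcal S$, condition (5) now reads $|\langle\mathbf b_l,\mathbf v\rangle|\le y<1$, so (i) applies. ∎

## Appendix D: Proof of Theorem 2

We apply Proposition 3(ii) with $T=T_1+T_2$, where

$$
T_1=\rho\big(\sqrt2\,L-\sqrt{3L-3/2}\big),\qquad T_2=20\sqrt{2\eta_{\max}} .
$$

The number $T_1$ is real and positive, because $L>\log2>1/2$ and $2L^2>3L-3/2$. In each estimate below, we condition on all columns other than $\mathbf b_j$, which fixes $V_j$ and $\mathbf v_j$.

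*Condition (4).* The codimension $m$ of $V_j$ is at least $M-k$. By (6),

$$
\sqrt{2m\eta_{\min}}\ge\sqrt{2M\eta_{\min}}-\sqrt{2k\eta_{\min}}
\ge2\sqrt k\,\big(\rho L+20\sqrt{\eta_{\max}}\big)=:a .
$$

Since $a-\sqrt{2k}\,T=\rho\sqrt{k(6L-3)}$, Proposition 2 gives

$$
\Pr\big(d_j\le\sqrt{2k}\,T\big)\le e^{-k(L-1/2)}\le e^{1/2-L}<1.7\,e^{-L}.
$$

*Condition (5).* Take $\lambda=0.9/\rho$. From $\sqrt{3L}\le L/4+3$ and $0.9(\sqrt2-1/4)>1$, we get $\lambda T_1\ge L-3$. For $\alpha,\beta\ge0$ we have $\sinh(\alpha+\beta)\ge e^\alpha\sinh\beta\ge e^\alpha\beta$. Therefore

$$
\cosh\lambda T-1=2\sinh^2\frac{\lambda T}2\ge\frac{\lambda^2T_2^2}{2}\,e^{\lambda T_1}
\ge400\,\eta_{\max}\lambda^2e^{L-3}.
$$

Proposition 1 now gives

$$
\Pr\big(|\langle\mathbf b_j,\mathbf v_j\rangle|>T\|\mathbf v_j\|_2\big)
\le\frac{e^{3-L}}{0.19\cdot400}<0.3\,e^{-L}.
$$

By the union bound, recovery fails with probability less than $(1.7k+0.3N)e^{-L}\le2Ne^{-L}=\epsilon$. ∎

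## Appendix E: Proof of Theorem 1

*The hypothesis forces $R=1$.* We have $M\ge M_1\ge2kL>k$. Consider the $M\times k$ matrix with columns $\mathbf e_0,\mathbf e_0+\mathbf e_1,\dots,\mathbf e_0+\mathbf e_{k-1}$, each multiplied by the corresponding sign in $\mathbf s_{\mathcal S}$. It has full column rank, and its certificate is $\mathbf v=\mathbf e_0$. The ratio $\|\mathbf v\|_\infty/\|\mathbf v\|_2$ is continuous at this matrix and equals $1$ there. The entries of $\mathbf B_{\mathcal S}$ are independent, and each falls in any nonempty open interval with positive probability. So every neighborhood of this matrix has positive probability, and no $R<1$ is an almost sure bound.

*The case $Q\ge21$.* Since $R=1$ and $\kappa\ge1$, the condition $M\ge M_2$ implies (6), and Theorem 2 applies.

*The case $Q<21$.* Here $\log(k/\epsilon')<882c'<0.01$, so $k=1$ and $1-\epsilon'<0.01$. It remains only to show that the success probability exceeds $0.01$.

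Let $\mathcal S=\{j\}$ and $D=\rho(2L-1/2)$. Since $M\ge M_2\ge2\rho^2L^2/\eta_{\min}$, Proposition 2 with $V=\{\mathbf 0\}$ and $a=2\rho L$ gives

$$
\Pr(\|\mathbf b_j\|_2>D)\ge1-e^{-1/24}>0.04 .
$$

Condition on such a column $\mathbf b_j$, so that $\|\mathbf v\|_2=1/\|\mathbf b_j\|_2<1/D$. If $N=1$, then $\mathbf x$ is recovered. If $N\ge2$, then $\cosh(L-1/4)-1\ge3N/4-1\ge(N-1)/2$. Proposition 1 with $\lambda=1/(2\rho)$ bounds the conditional probability that $|\langle\mathbf b_l,\mathbf v\rangle|\ge1$ for some $l\ne j$ by

$$
\frac{N-1}{3\,(\cosh(L-1/4)-1)}\le\frac23 .
$$

By Proposition 3(i), the success probability exceeds $0.04/3>0.01$. ∎
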